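# The Hahn–Banach–Lagrange theorem via minimal convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof, from Zorn's lemma alone, of Simons's Hahn–Banach–Lagrange theorem. The hypotheses are the original ones: a real-valued sublinear functional $S$ on a real vector space, an $S$-convex map and a proper convex function. The main step solves the convexity inequality for one of its terms, and so shows that a function minimal among the real convex functions vanishing at the origin is linear. The same argument gives the known midpoint and convex–affine versions of the theorem.

*Keywords:* Hahn–Banach theorems; Minimal convex function; Sublinear functional; Mazur–Orlicz theorem

*Mathematics Subject Classifications 2020:* 46A22; 46N10

## 1. Introduction

The purpose of this article is to simplify the proof of the Hahn–Banach–Lagrange theorem [9, Theorem 2.9]. This theorem says that if $S$ is sublinear, $j$ is $S$-convex and $k$ is proper and convex, then $S$ can be replaced by a linear functional $L\le S$ without changing the infimum of $S\circ j+k$.

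The proof in [9] has four stages: the classical Hahn–Banach theorem, the construction of an auxiliary sublinear functional, a theorem of Mazur–Orlicz type, and a passage to a product space. We use none of these. Instead, we apply Zorn's lemma to *convex* functions. Convexity, unlike sublinearity, survives an affine change of variable, so a minimal function can be compared directly with shifted and rescaled copies of itself. This comparison is enough to make it linear.

Section 2 contains the whole proof, which consists of Lemma 2.2 and Theorem 2.5. In Remarks 2.6 and 2.7, we compare it with the earlier proofs.

In section 3, which is not needed for the main theorem, we show that the method also gives the extensions due to König, Sun and Simons that are treated in [11].

The theorem first appeared in [8]. Its proof there, like the later one for affine $j$ in [10, Theorem 4], uses an auxiliary sublinear functional, a device that Pták [5] had used for the Mazur–Orlicz theorem. Basaeva [1] derives the theorem from change-of-variable rules for the Fenchel conjugate. Dinh and Mo [2] obtain an extended version from a Farkas lemma. Grzybowski, Przybycień and Urbański [3] give a generalization, together with a short proof of the Mazur–Orlicz theorem. (For [1–3], we rely on the authors' summaries.)

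Two of our ingredients are borrowed. The idea of obtaining a linear functional as a minimal element comes from the minimal *sublinear* functionals of König [4] and Simons [7]. The idea of obtaining a multiplier as a subgradient of an optimal value function is standard in convex duality; see Rockafellar [6] and Zălinescu [13]. The statement of Lemma 2.2 is also classical (see Weston [12]). Our contribution is the proof of that lemma, which we have not seen elsewhere, and the resulting proof of the theorem, in which no sublinear functional has to be constructed.

Throughout, the scalars are real.

## 2. The Hahn–Banach–Lagrange theorem

We first prove the existence of linear minorants of convex functions, and then apply this to an optimal value function.

*Definition 2.1* A function $S:E\to\mathbb R$ on a vector space $E$ is *sublinear* if $S(x+y)\le S(x)+S(y)$ and $S(\lambda x)=\lambda S(x)$ whenever $x,y\in E$ and $\lambda>0$. Such a function is convex and vanishes at $0$.

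**LEMMA 2.2** *Let $E$ be a vector space and $f:E\to\mathbb R$ be convex, with $f(0)=0$. Then some linear functional $L$ on $E$ satisfies $L\le f$.*

*Proof* Let $\mathcal F$ be the set of convex functions $p:E\to\mathbb R$ with $p\le f$ and $p(0)=0$, ordered pointwise. It contains $f$. Each $p\in\mathcal F$ satisfies $p(y)\ge-p(-y)\ge-f(-y)$, so the pointwise infimum of a nonempty chain in $\mathcal F$ is real-valued. This infimum is convex, because any two members of the chain are comparable, and so it belongs to $\mathcal F$. By Zorn's lemma, $\mathcal F$ has a minimal element $L$.

For $x\in E$ and $0<t<1$, put

$$q_{x,t}(y):=\frac{L\big((1-t)x+ty\big)-(1-t)L(x)}{t}\qquad(y\in E).\tag{2.1}$$

Since $L$ is convex, $q_{x,t}$ is convex and $q_{x,t}\le L$. So, by minimality,

$$q_{x,t}(0)=0\ \Longrightarrow\ q_{x,t}=L.\tag{2.2}$$

This applies when $x=0$, and gives

$$L(ty)=tL(y)\qquad(y\in E,\ 0<t<1).\tag{2.3}$$

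But (2.3), with $1-t$ in place of $t$, says that $q_{x,t}(0)=0$ for *every* $x$ and $t$. By (2.2) again, every $q_{x,t}$ equals $L$, which means that $L$ is affine. Since $L(0)=0$, $L$ is linear. ■

The next two definitions are those of [9].

*Definition 2.3* For a nonempty convex subset $C$ of a vector space, $\mathcal{PC}(C)$ denotes the set of convex functions $k:C\to\,]-\infty,\infty]$ for which the convex set $\operatorname{dom}k:=\{c\in C: k(c)<\infty\}$ is nonempty.

*Definition 2.4* Given such a set $C$ and a sublinear $S:E\to\mathbb R$, a map $j:C\to E$ is *$S$-convex* if

$$S\big(j(\mu_1c_1+\mu_2c_2)-\mu_1j(c_1)-\mu_2j(c_2)\big)\le0$$

whenever $c_1,c_2\in C$, $\mu_1,\mu_2>0$ and $\mu_1+\mu_2=1$.

**THEOREM 2.5** *Suppose that $S:E\to\mathbb R$ is sublinear on a vector space $E$, that $C$ is a nonempty convex subset of a vector space, that $k\in\mathcal{PC}(C)$, and that $j:C\to E$ is $S$-convex. Then some linear functional $L$ on $E$ satisfies $L\le S$ and*

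$$\inf_C\,[L\circ j+k]=\inf_C\,[S\circ j+k].$$

*Proof* Let $\beta:=\inf_C[S\circ j+k]<\infty$. The inequality "$\le$" holds for every $L\le S$, so it is enough to find a linear $L\le S$ with $L\circ j+k\ge\beta$ on $\operatorname{dom}k$. If $\beta=-\infty$, apply Lemma 2.2 to $S$. Otherwise, for $y\in E$ and $c\in\operatorname{dom}k$, put

$$F(y,c):=S\big(y+j(c)\big)+k(c)-\beta,\qquad f(y):=\inf_{c\in\operatorname{dom}k}F(y,c).\tag{2.4}$$

Then $f(0)=0$. Taking the infimum over $c$ in $F(0,c)-S(-y)\le F(y,c)\le F(0,c)+S(y)$, we see that $f$ is real-valued and $f\le S$.

Let $(y,c)=\mu_1(y_1,c_1)+\mu_2(y_2,c_2)$ be a convex combination in $E\times\operatorname{dom}k$, with $\mu_1,\mu_2>0$. By sublinearity,

$$S\big(y+j(c)\big)\le\mu_1S\big(y_1+j(c_1)\big)+\mu_2S\big(y_2+j(c_2)\big)+S\big(j(c)-\mu_1j(c_1)-\mu_2j(c_2)\big).$$

The last term is at most $0$ and $k$ is convex, so $f(y)\le F(y,c)\le\mu_1F(y_1,c_1)+\mu_2F(y_2,c_2)$. Taking the infimum over $c_1$ and $c_2$, we see that $f$ is convex.

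Lemma 2.2 now gives a linear $L\le f\le S$. For every $c\in\operatorname{dom}k$,

$$-L\big(j(c)\big)\le f\big(-j(c)\big)\le F\big(-j(c),c\big)=k(c)-\beta,$$

which is the required inequality. ■

*Remark 2.6* The shortest earlier proof from first principles that we know already avoids the product space of [9]. As in [8,10], one introduces

$$T(y):=\inf_{c\in\operatorname{dom}k,\ \lambda>0}\big[S\big(y+\lambda j(c)\big)+\lambda\big(k(c)-\beta\big)\big].\tag{2.5}$$

One checks that $T$ is finite and positively homogeneous, proves subadditivity using the weights $\lambda_i/(\lambda_1+\lambda_2)$, and lets $\lambda\to0$ to obtain $T\le S$. As in [9, Remark 3.5], one then takes a minimal sublinear $P\le T$ and compares it with a second functional of the same type,

$$y\mapsto\inf_{\lambda>0}\,[P(y+\lambda x)-\lambda P(x)].\tag{2.6}$$

This shows that $P$ is odd, and therefore linear.

The parameter $\lambda$ is there to keep both functionals sublinear. Indeed, (2.5) is the homogenization $T(y)=\inf_{\lambda>0}\lambda f(y/\lambda)$ of (2.4). When Zorn's lemma is applied to convex functions, the infimum over $\lambda$ disappears, and with it the check of homogeneity, the reweighting and the limit. The comparison function (2.6) is replaced by (2.1), which contains no infimum and whose two required properties are immediate from the convexity of $L$. The verification of the hypothesis of Zorn's lemma is no longer than before.

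*Remark 2.7* A deduction of Theorem 2.5 from a duality formula, as in [1] or (for affine $j$) [10, Remark 12], leaves the existence of the functional to the quoted result. Even if one reduces such a deduction to the existence of a subgradient of (2.4) at $0$, Lemma 2.2 still has to be proved. There are two customary ways of doing this:

- One shows that the directional derivative of $f$ at $0$ exists and is sublinear, and applies the Hahn–Banach theorem (see [11, Remark 4.2]). For the function (2.4), this derivative is $T$, so we are back in Remark 2.6.
- One extends a functional one dimension at a time under a convex majorant. This requires a two-parameter estimate to show that the upper and lower bounds for each new value are compatible, followed by Zorn's lemma.

The two applications of (2.2) replace both the derivative and the extension step. The Hahn–Banach theorem for sublinear functionals is then the special case $f=S$ of Lemma 2.2.

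## 3. Applications to midpoint and convex–affine theorems

The sandwich theorem, the extension form of the Hahn–Banach theorem and the Mazur–Orlicz theorem are special cases of Theorem 2.5, as explained in [9, section 3]. Here we turn to some later results. The starting point is that the proof of Lemma 2.2 can be carried out with the single value $t=\frac12$, since then $1-t=t$.

**LEMMA 3.1** *Let $E$ be a vector space and $f:E\to\mathbb R$ be midpoint convex, with $f(0)=0$. Suppose that $f\le h$ for some convex $h:E\to\mathbb R$. Then some linear functional $L$ on $E$ satisfies $L\le f$.*

*Proof* Repeat the proof of Lemma 2.2 with "midpoint convex" for "convex" and with $t=\frac12$. This gives $L\le f$ such that $L(\frac12y)=\frac12L(y)$ and $L(\frac12x+\frac12y)=\frac12L(x)+\frac12L(y)$ for all $x,y\in E$. Thus $L$ is additive.

Fix $y\in E$, and put $\varphi(s):=L(sy)-sL(y)$ for $s\in\mathbb R$. Then $\varphi$ is additive and has period $1$. It is bounded above by $\max\{h(0),h(y)\}+|L(y)|$ on $[0,1]$, and hence on $\mathbb R$. Since $n\varphi(s)=\varphi(ns)$ for every integer $n$, it follows that $\varphi=0$. So $L$ is linear. ■

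Theorem 3.2 is due to Simons [11, Theorem 6.1]. The proof there applies the Mazur–Orlicz–König theorem to an implicitly defined sublinear functional on $E\times\mathbb R$.

**THEOREM 3.2** *Let $E$ be a vector space, $g:E\to\mathbb R$ be convex, $Z$ be a nonempty set, $j:Z\to E$ and $k:Z\to\mathbb R$. Suppose that, for all $z_1,z_2\in Z$, there is $z\in Z$ for which*

$$u:=j(z)-\tfrac12j(z_1)-\tfrac12j(z_2)\quad\text{and}\quad\kappa:=k(z)-\tfrac12k(z_1)-\tfrac12k(z_2)$$

*satisfy*

$$g(\rho u)+\rho\kappa\le g(0)\qquad(\rho\ge0).\tag{3.1}$$

*Then some affine $A:E\to\mathbb R$ satisfies $A\le g$ and $\inf_Z[A\circ j+k]=\inf_Z[g\circ j+k]$.*

*Proof* If $w\in E$ and $\rho>1$, then convexity and (3.1) give

$$g(w+u)+\kappa\le\Big(1-\frac1\rho\Big)\,g\Big(\frac{\rho w}{\rho-1}\Big)+\frac{g(0)}{\rho}.$$

A real convex function is continuous on each line so, letting $\rho\to\infty$,

$$g(w+u)+\kappa\le g(w)\qquad(w\in E).\tag{3.2}$$

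Let $\beta:=\inf_Z[g\circ j+k]$. It is enough to find an affine $A\le g$ with $A\circ j+k\ge\beta$ on $Z$. If $\beta=-\infty$, apply Lemma 2.2 to $g-g(0)$ and take $A:=L+g(0)$. Otherwise, put

$$F(y,z):=g\big(y+j(z)\big)+k(z)-\beta,\qquad f(y):=\inf_{z\in Z}F(y,z),$$

so that $f(0)=0$ and $f<\infty$. From (3.2) with $w:=\frac12(y_1+j(z_1))+\frac12(y_2+j(z_2))$ and the convexity of $g$,

$$f\big(\tfrac12y_1+\tfrac12y_2\big)\le\tfrac12F(y_1,z_1)+\tfrac12F(y_2,z_2)\qquad(y_1,y_2\in E,\ z_1,z_2\in Z).$$

Taking $y_2=-y_1$ and fixing $z_2$ shows that $f(y_1)>-\infty$. Taking the infimum over $z_1$ and $z_2$ shows that $f$ is midpoint convex. Moreover, $f$ lies below each of the convex functions $F(\cdot,z)$. So Lemma 3.1 gives a linear $L\le f$. Evaluating at $x-j(z)$, we obtain

$$\beta-L\big(j(z)\big)-k(z)\le g(x)-L(x)\qquad(x\in E,\ z\in Z).$$

Hence $\alpha:=\inf_E[g-L]$ is real, and $A:=L+\alpha$ has the required properties. ■

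*Remark 3.3* When $Z$ is a nonempty convex subset of $E$, $j$ is the inclusion map and $k=0$, Theorem 3.2 is Sun's Mazur–Orlicz theorem for convex functions (see [11, Corollary 4.4]).

When $g=S$ is sublinear, (3.1) reads $S(u)+\kappa\le0$. In this case, $L+\alpha\le S$ implies that $\alpha\le0$ (evaluate at $0$) and that $L\le S$ (by homogeneity). Thus $A\le L\le S$, and $A$ may be replaced by its linear part $L$. This gives [11, Corollary 5.3]. If, further, $j$ is an inclusion map and $k=0$, it gives the Mazur–Orlicz–König theorem [11, Lemma 2.1].

## References

[1] Basaeva, E.K., 2006, On a form of the Hahn–Banach theorem (in Russian). *Vladikavkaz Mathematical Journal*, **8**(1).

[2] Dinh, N. and Mo, T.H., 2015, Generalizations of the Hahn–Banach theorem revisited. *Taiwanese Journal of Mathematics*, **19**, 1285–1304.

[3] Grzybowski, J., Przybycień, H. and Urbański, R., 2014, On Simons' version of Hahn–Banach–Lagrange theorem. *Banach Center Publications*, **102**, 99–104.

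[4] König, H., 1982, Some basic theorems in convex analysis. In: B. Korte (Ed.) *Optimization and Operations Research* (Amsterdam: North-Holland).

[5] Pták, V., 1956, On a theorem of Mazur and Orlicz. *Studia Mathematica*, **15**, 365–366.

[6] Rockafellar, R.T., 1974, *Conjugate Duality and Optimization* (Philadelphia: SIAM).

[7] Simons, S., 1970, Minimal sublinear functionals. *Studia Mathematica*, **37**, 37–56.

[8] Simons, S., 2003, A new version of the Hahn–Banach theorem. *Archiv der Mathematik*, **80**, 630–646.

[9] Simons, S., 2007, The Hahn–Banach–Lagrange theorem. *Optimization*, **56**, 149–169.

[10] Simons, S., 2011, The asymmetric sandwich theorem. arXiv:1108.5604.

[11] Simons, S., 2018, Bootstrapping the Mazur–Orlicz–König theorem and the Hahn–Banach Lagrange theorem. *Journal of Convex Analysis*, **25**, 691–699. Results are numbered as in arXiv:1512.08020.

[12] Weston, J.D., 1960, A note on the extension of linear functionals. *American Mathematical Monthly*, **67**, 444–445.

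[13] Zălinescu, C., 2002, *Convex Analysis in General Vector Spaces* (Singapore: World Scientific).
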